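# A Short Proof of the AE-Borda Guarantee via Bessel's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise comparisons are a common and costly way to supervise learning systems. Mehta et al. (2023b) proved that their algorithm AE-Borda, which chooses the comparisons it asks for, finds a policy that is nearly optimal in every context. Their proof imports a self-normalized concentration inequality for kernel regression and a bound on the sum of posterior variances. We give a proof of about one page that imports neither. A single Gram–Schmidt orthogonalization bounds both the regression error and the accumulated uncertainty. What remains is a scalar sum, which Hoeffding's lemma controls. The algorithm and its exploration parameter are unchanged, and the resulting bound has explicit constants.

## 1 Introduction

Aligning a language model usually involves asking people which of two responses they prefer. Each answer has a cost, so a learner should choose its prompts and responses with care. Mehta et al. (2023b) model this choice as an *active contextual dueling bandit*. Their main theorem (Theorem 4.3 there) says that after $T$ comparisons, AE-Borda has worst-case suboptimality of order $\Phi_T/\sqrt T$, where $\Phi_T$ is the information gain of the kernel.

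Most of the difficulty of that theorem lies in a cited result. The regression estimate must be accurate at all points and all times, although each query depends on earlier labels. For this, the original proof uses a theorem of Chowdhury and Gopalan (2017), which rests on a double mixture of supermartingales over a Gaussian process and a random sequence.

In this work, we prove the theorem directly from the formulas that define the algorithm. Once each observation has its own noise coordinate, the errors of kernel ridge regression become inner products of one vector with an orthogonal family. Bessel's inequality then bounds the error at every test point in terms of the same scalar sum. Our contributions are:

- We give a complete proof whose only tools are Gram–Schmidt, Bessel's inequality, Hoeffding's lemma for one coin, and the maximal inequality for a nonnegative supermartingale.
- We obtain an explicit bound that also accounts for the algorithm's initial random rounds.
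- We show by example that the constant in the theorem must depend on the norm bound $B$, and that the ridge parameter cannot be arbitrarily small. The proof does not use these examples.

## 2 Related Work

**Active Contextual Dueling Bandits.** The reduction to a Borda function follows Xu et al. (2020), and the rule for selecting contexts follows Li et al. (2023). The theorem first appeared in Mehta et al. (2023a). We keep the short argument from the last two papers that bounds suboptimality by a confidence width. Das et al. (2024) obtain related guarantees for a different algorithm.

**Confidence Bounds for Kernel Regression.** Dani et al. (2008) and Srinivas et al. (2010) track the estimation error round by round and apply Freedman's inequality. Sharper bounds come from Gaussian mixtures (Abbasi-Yadkori et al., 2011; Chowdhury and Gopalan, 2017; Whitehouse et al., 2023; Flynn and Reeb, 2025). The shortest earlier argument we know is that of Maran and Szepesvári (2026, Lemma C.2), who check the supermartingale property of the self-normalized process directly. Substituting it into the original proof still leaves the steps in the middle column below.

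| Task | Self-normalized route | This paper |
|---|---|---|
| Reduce the error to a scalar | Introduce a covariance operator, separate bias from noise, and convert operator norms to posterior variances | Bessel's inequality |
| Find the scalar's increments | Rank-one update of an inverse operator | Nothing further, since Bessel's inequality gives a sum |
| Bound one increment | Exponential moment of a quadratic in the noise | Convexity and Hoeffding's lemma |
| Sum the widths | Determinant identity, variance-sum lemma and Cauchy–Schwarz | Gram determinant of the same vectors |

**Online Regression and Orthogonal Projection.** Our ingredients have precedents. Treating noise as an extra kernel component is classical (Kanagawa et al., 2018, Section 3.4), as is reading prediction errors as Gram–Schmidt innovations (Kailath, 1968). Inequality (8) below is a form of the interpolation bound of Golomb and Weinberger (1959). It also follows by combining the loss identity of Zhdanov and Kalnishkan (2011) with the ellipsoid calculation of Flynn and Reeb (2025). The product formula (10) is used by Srinivas et al. (2010).

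Deriving concentration from prediction losses is the approach of Abbasi-Yadkori et al. (2012), Clerico et al. (2025) and Chen et al. (2026). The shrunken prediction in Lemma B.1 adapts the forecaster of Vovk (2001) and Azoury and Warmuth (2001). What we add is the shorter derivation: one orthogonalization replaces the loss identity, the ellipsoid calculation and the variance-sum lemma, and binary labels make Gaussian integration unnecessary.

## 3 Problem Setting

Let $\mathcal X$ be a set of contexts, and let $\mathcal A$ be a set of actions with uniform distribution $U(\mathcal A)$. There is an unknown reward $r:\mathcal X\times\mathcal A\to\mathbb R$ and a link function $\rho:\mathbb R\to[0,1]$. In round $t=1,\dots,T$, the learner picks a context $x_t$ and two actions $a_t,a_t'$. It receives the label

$$w_t\sim\mathrm{Bern}\big(\rho(r(x_t,a_t)-r(x_t,a_t'))\big).$$

At the end it returns a policy $\pi:\mathcal X\to\mathcal A$, which is judged on its worst context:

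$$\mathrm{SubOpt}(\pi)=\sup_{x}\Big(\sup_a r(x,a)-r(x,\pi(x))\Big).$$

We write $z=(x,a)$ and $z_t=(x_t,a_t)$. As in the original paper, the maxima in the assumptions and the algorithm are taken to exist.

## 4 The Guarantee in the Kernelized Setting

**The Contextual Borda Function.** The probability that $a$ beats a uniformly random opponent in context $x$ is

$$f_r(x,a)=\mathbb E_{a'\sim U(\mathcal A)}\,\rho\big(r(x,a)-r(x,a')\big)\in[0,1].$$

Fix a positive semidefinite kernel $\kappa$ on $\mathcal X\times\mathcal A$, with reproducing kernel Hilbert space (RKHS) $\mathcal H$. We make the two assumptions of Mehta et al. (2023b).

**Assumption 4.1.** Both $r$ and $f_r$ lie in $\mathcal H$ and have norm at most a known constant $B$.

**Assumption 4.2.** There is a constant $L_1>0$ such that, for all $x$ and $a$,

$$\max_b r(x,b)-r(x,a)\le L_1\Big(\max_b f_r(x,b)-f_r(x,a)\Big).$$

### 4.1 Methods

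**Estimating the Borda Function.** Let $K_n=[\kappa(z_i,z_j)]_{i,j\le n}$ and $k_n(z)=[\kappa(z_i,z)]_{i\le n}$. At the start of round $t$, kernel ridge regression with parameter $\lambda>0$ gives

$$\begin{aligned}\mu_t(z)&=k_{t-1}(z)^\top(K_{t-1}+\lambda I)^{-1}(w_1,\dots,w_{t-1})^\top,\\ \sigma_t^2(z)&=\kappa(z,z)-k_{t-1}(z)^\top(K_{t-1}+\lambda I)^{-1}k_{t-1}(z).\end{aligned}\tag{1}$$

The confidence bounds are $\overline f_t=\mu_t+\beta_t\sigma_t$ and $\underline f_t=\mu_t-\beta_t\sigma_t$.

**Algorithm 1 (AE-Borda; Mehta et al., 2023b).** In each round $t\le n_0$, draw $z_t$ uniformly at random. In each round $n_0<t\le T$, choose

$$x_t\in\arg\max_x\Big(\max_a\overline f_t(x,a)-\max_a\underline f_t(x,a)\Big),\tag{2}$$

$$a_t\in\arg\max_a\overline f_t(x_t,a).\tag{3}$$

In every round, draw a fresh $a_t'\sim U(\mathcal A)$ and observe $w_t$. Finally, return

$$\hat\pi_T(x)\in\arg\max_a\max_{t\le T}\underline f_t(x,a).\tag{4}$$

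### 4.2 Theoretical Analysis

The *maximum information gain* is the largest mutual information between a Gaussian process with covariance $\kappa$ and $t$ observations of it under Gaussian noise of variance $\lambda$. Explicitly,

$$\Phi_t=\sup_{z_1,\dots,z_t}\tfrac12\log\det(I+K_t/\lambda).\tag{5}$$

Points may repeat, as the algorithm's queries can. We take $\Phi_t$ to be finite, so that the algorithm is defined. We also take $\Phi_1>0$, since otherwise $\kappa$ and $r$ vanish.

**Theorem 4.3.** *Let Assumptions 4.1 and 4.2 hold, and let $\lambda\ge1/2$, $\delta\in(0,1)$ and $T>n_0$. Run Algorithm 1 with*

$$\beta_t=2B+\sqrt{2\Phi_t+1+\log(2/\delta)}.$$

*With probability at least $1-\delta$,*

$$\mathrm{SubOpt}(\hat\pi_T)\le L_1\sqrt{\frac{n_0+2\Phi_T(1+4\lambda\beta_T^2)}{T}}.\tag{6}$$

*In particular, uniformly in $T$ and in $\delta\le1/2$,*

$$\mathrm{SubOpt}(\hat\pi_T)=O\left(\frac{L_1}{\sqrt T}\Big(B+\Phi_T\sqrt{\log\tfrac1\delta}\Big)\right),\tag{7}$$

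*where the constant depends only on upper bounds for $B,\lambda,n_0$ and a lower bound for $\Phi_1$.*

**Relation to the Original Statement.** Equation (7) is the bound of Mehta et al. (2023b), for the same $\beta_t$. Their statement leaves two points implicit.

First, it does not specify $\lambda$. The theorem it invokes from Chowdhury and Gopalan (2017) sets $\lambda=1+2/T$, which our range includes. Our proof also works verbatim if $\Phi_t$ is replaced by any nondecreasing upper bound on (5), such as the information gain for a smaller noise variance.

Second, it does not say what the constant depends on. The original proof reaches a term $B\sqrt{\Phi_T}$, as (6) does, and absorbs it by treating $B$ as fixed. Appendix C shows that (7) is false with a constant independent of $B$, and also false for very small $\lambda$.

**Proof Overview.** We orthogonalize the queries in order and put the test point last. Bessel's inequality bounds the error at the test point using a sum $\sum_sY_s$ of differences of squared losses. The lengths of the orthogonal vectors define numbers $h_s\in[0,1)$ whose sum is at most $2\Phi_T$. We use these numbers twice: $Y_s-h_s/4$ has a small exponential moment, and the squared suboptimality is at most a multiple of each $h_s$ with $s>n_0$. Appendices A and B contain the full proof.

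**Concrete Performance Bounds.** On compact subsets of $\mathbb R^d$, Srinivas et al. (2010) give $\Phi_T=O(d\log T)$ for the linear kernel and $\Phi_T=O(\log^{d+1}T)$ for the squared exponential kernel. For fixed $\delta$, we recover the rates $O(L_1d\log T/\sqrt T)$ and $O(L_1\log^{d+1}T/\sqrt T)$.

## 5 Summary

The guarantee for AE-Borda follows from one orthogonalization and one scalar supermartingale. Uniformity over contexts and actions comes from a deterministic inequality, so the probabilistic step only ever considers a single binary label.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2012). Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*.
- Azoury, K. and Warmuth, M. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning* 43.
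- Chen, F., Qian, J., Rakhlin, A., and Zhivotovskiy, N. (2026). Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.
- Chowdhury, S. R. and Gopalan, A. (2017). On kernelized multi-armed bandits. *ICML*.
- Clerico, E., Flynn, H., Kotłowski, W., and Neu, G. (2025). Confidence sequences for generalized linear models via regret analysis. arXiv:2504.16555.
- Dani, V., Hayes, T., and Kakade, S. (2008). Stochastic linear optimization under bandit feedback. *COLT*.
- Das, N., Chakraborty, S., Pacchiano, A., and Chowdhury, S. R. (2024). Active preference optimization for sample efficient RLHF. arXiv:2402.10500.
- Flynn, H. and Reeb, D. (2025). Tighter confidence bounds for sequential kernel regression. *AISTATS*. arXiv:2403.12732.
- Golomb, M. and Weinberger, H. (1959). Optimal approximation and error bounds. In *On Numerical Approximation*.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
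- Kailath, T. (1968). An innovations approach to least-squares estimation, Part I. *IEEE Transactions on Automatic Control* 13.
- Kanagawa, M., Hennig, P., Sejdinovic, D., and Sriperumbudur, B. (2018). Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582.
- Li, X., Mehta, V., Kirschner, J., Char, I., Neiswanger, W., Schneider, J., Krause, A., and Bogunovic, I. (2023). Near-optimal policy identification in active reinforcement learning. *ICLR*.
- Maran, D. and Szepesvári, C. (2026). Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.
- Mehta, V., Neopane, O., Das, V., Lin, S., Schneider, J., and Neiswanger, W. (2023a). Kernelized offline contextual dueling bandits. arXiv:2307.11288.
- Mehta, V., Belakaria, S., Das, V., Neopane, O., Dai, Y., Bogunovic, I., Engelhardt, B., Ermon, S., Schneider, J., and Neiswanger, W. (2023b). Sample efficient preference alignment in LLMs via active exploration. arXiv:2312.00267.
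- Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.
- Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.
- Vovk, V. (2001). Competitive on-line statistics. *International Statistical Review* 69.
- Whitehouse, J., Wu, Z. S., and Ramdas, A. (2023). On the sublinear regret of GP-UCB. *NeurIPS*.
- Xu, Y., Joshi, A., Singh, A., and Dubrawski, A. (2020). Zeroth order non-convex optimization with dueling-choice bandits. *UAI*.
- Zhdanov, F. and Kalnishkan, Y. (2011). An identity for kernel ridge regression. arXiv:1112.1390.

# Appendix

## A RKHS Regression by Orthogonalization

This section is deterministic and applies to any queries and labels. Define

$$h_s=\frac{\sigma_s^2(z_s)}{\lambda+\sigma_s^2(z_s)},\qquad Y_s=\big(w_s-f_r(z_s)\big)^2-(1-h_s)\big(w_s-\mu_s(z_s)\big)^2.$$

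**Lemma A.1.** *For every $t\le T$ and every $z$,*

$$\big(f_r(z)-\mu_t(z)\big)^2\le\sigma_t^2(z)\Big(\|f_r\|^2+\frac1\lambda\sum_{s<t}Y_s\Big),\tag{8}$$

$$\sum_{s\le t}h_s\le2\Phi_t.\tag{9}$$

*Proof.* Let $e_1,\dots,e_T$ be the standard basis of $\mathbb R^T$. In $\mathcal H\oplus\mathbb R^T$, set

$$v_s=\big(\kappa(z_s,\cdot),\sqrt\lambda\,e_s\big),\qquad v=\big(\kappa(z,\cdot),0\big),\qquad F=\Big(f_r,\ \sum_{s<t}\frac{w_s-f_r(z_s)}{\sqrt\lambda}\,e_s\Big).$$

The reproducing property gives $\langle F,v\rangle=f_r(z)$, and $\langle F,v_s\rangle=w_s$ for $s<t$.

The vectors $v_1,\dots,v_{t-1}$ have Gram matrix $K_{t-1}+\lambda I$, and their inner products with $v$ form $k_{t-1}(z)$. The projection of $v$ onto their span therefore has coefficients $(K_{t-1}+\lambda I)^{-1}k_{t-1}(z)$. Let $u$ be $v$ minus this projection. By (1),

$$\|u\|^2=\sigma_t^2(z),\qquad\langle F,u\rangle=f_r(z)-\mu_t(z).$$

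Let $u_s$ be $v_s$ minus its projection onto the span of $v_1,\dots,v_{s-1}$. The same calculation gives

$$\|u_s\|^2=\lambda+\sigma_s^2(z_s)=\frac{\lambda}{1-h_s}\quad(s\le t),\qquad\langle F,u_s\rangle=w_s-\mu_s(z_s)\quad(s<t).$$

If $u=0$, both sides of (8) vanish. Otherwise, Bessel's inequality for $F$ and the orthogonal vectors $u_1,\dots,u_{t-1},u$ reads

$$\frac1\lambda\sum_{s<t}(1-h_s)\big(w_s-\mu_s(z_s)\big)^2+\frac{(f_r(z)-\mu_t(z))^2}{\sigma_t^2(z)}\le\|f_r\|^2+\frac1\lambda\sum_{s<t}\big(w_s-f_r(z_s)\big)^2.$$

This is (8). Gram–Schmidt preserves the Gram determinant, so

$$\det(I+K_t/\lambda)=\prod_{s\le t}\frac{\|u_s\|^2}{\lambda}=\prod_{s\le t}\frac1{1-h_s}.\tag{10}$$

Taking logarithms and using $h\le-\log(1-h)$ gives (9). ∎

Each factor in (10) is at least one, so $\Phi_t$ and $\beta_t$ are nondecreasing.

## B Proof of Theorem 4.3

We use two textbook facts.

- **Hoeffding's lemma** (Hoeffding, 1963). If $w\sim\mathrm{Bern}(p)$, then $\mathbb E e^{\theta(w-p)}\le e^{\theta^2/8}$ for all real $\theta$. Indeed, the logarithm of the left side and its derivative vanish at $0$, and its second derivative is a Bernoulli variance, which is at most $1/4$.
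- **The maximal inequality** (Ville, 1939). A nonnegative supermartingale started at $1$ reaches $1/\delta$ by time $T$ with probability at most $\delta$. This is Markov's inequality for the process stopped when it first reaches that level.

**Lemma B.1.** *With probability at least $1-\delta$, for all $t\le T$ and all $z$,*

$$|f_r(z)-\mu_t(z)|\le\sigma_t(z)\sqrt{\|f_r\|^2+\frac{\Phi_t+\log(1/\delta)}{2\lambda}}.\tag{11}$$

*Proof.* Condition on the rounds before $s$ and on $z_s$. This fixes $h_s$ and the numbers

$$p=f_r(z_s),\qquad q=(1-h_s)\mu_s(z_s)+h_s/2.$$

Since $a_s'$ is a fresh uniform draw, $w_s$ is conditionally $\mathrm{Bern}(p)$. Convexity of the square and $(w_s-\frac12)^2=\frac14$ give

$$(w_s-q)^2\le(1-h_s)\big(w_s-\mu_s(z_s)\big)^2+h_s/4.$$

Therefore

$$Y_s-h_s/4\le(w_s-p)^2-(w_s-q)^2=2(q-p)(w_s-p)-(q-p)^2.$$

By Hoeffding's lemma with $\theta=4(q-p)$, the conditional mean of $\exp(2Y_s-h_s/2)$ is at most $1$. The running product of these variables is thus a nonnegative supermartingale started at $1$. By the maximal inequality and (9), with probability at least $1-\delta$, every $t\le T$ satisfies

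$$2\sum_{s<t}Y_s\le\frac12\sum_{s<t}h_s+\log\frac1\delta\le\Phi_t+\log\frac1\delta.$$

Substituting into (8) gives (11). ∎

*Proof of Theorem 4.3.* Work on the event of Lemma B.1. Since $\lambda\ge1/2$ and $\|f_r\|\le B$, the square root in (11) is at most $\beta_t$. Hence $\underline f_t\le f_r\le\overline f_t$ for all $t\le T$. Let

$$G=\sup_x\Big(\max_af_r(x,a)-f_r(x,\hat\pi_T(x))\Big)\in[0,1].$$

For every round $t>n_0$,

$$\begin{aligned}
G&\le\sup_x\Big(\max_a\overline f_t(x,a)-\max_{s\le T}\underline f_s(x,\hat\pi_T(x))\Big)\\
&\overset{(4)}{\le}\sup_x\Big(\max_a\overline f_t(x,a)-\max_a\underline f_t(x,a)\Big)\\
&\overset{(2),(3)}{\le}\overline f_t(z_t)-\underline f_t(z_t)\ \le\ 2\beta_T\sigma_t(z_t).
\end{aligned}$$

Since $G\le1$ and $(1-h_t)\sigma_t^2(z_t)=\lambda h_t$, it follows that

$$G^2=h_tG^2+(1-h_t)G^2\le(1+4\lambda\beta_T^2)\,h_t.$$

Sum this over $t>n_0$, and use $G^2\le1$ for the first $n_0$ rounds. By (9),

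$$TG^2\le n_0+2\Phi_T(1+4\lambda\beta_T^2).$$

Assumption 4.2 gives $\mathrm{SubOpt}(\hat\pi_T)\le L_1G$, which proves (6).

For (7), put $\ell=\log(1/\delta)\ge\log2$. Up to a factor of order $\sqrt\lambda$, the right side of (6) is at most

$$\frac{L_1}{\sqrt T}\Big(B\sqrt{\Phi_T}+\Phi_T+\sqrt{\Phi_T\ell}+\sqrt{n_0}\Big).$$

The first term in parentheses is at most $\sqrt B\,(B+\Phi_T)$. The others are $O(\Phi_T\sqrt\ell)$ because $\Phi_T\ge\Phi_1>0$. ∎

## C The Roles of $B$ and $\lambda$

These examples show that neither convention in Section 4.2 can be dropped. Both have one context, $n_0=0$, and the link $\rho(u)=\min\{1,\max\{0,\frac12+u\}\}$. In both, $r$ has mean $1/2$ over the actions and its values differ by less than $1/2$. Hence $f_r=r$ and $L_1=1$.

**The constant in (7) must depend on $B$.** Take a large integer $m$, any $\lambda\in[1,3]$, and

$$\delta=\tfrac14,\qquad B=m^2,\qquad T=m^6,\qquad\Delta=\frac1{10\sqrt m},\qquad p=\frac12+\frac{\Delta}{m+1}.$$

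Use the linear kernel on $\mathbb R^m$. Action $i\in\{1,\dots,m\}$ has feature $e_i$ and reward $p$. Action $0$ has feature $\frac{1-\Delta/p}{m}\sum_ie_i$ and reward $p-\Delta$. Then $\|r\|=p\sqrt m$ and $\Phi_T\le\frac m2\log(1+T)$.

For large $m$, we have $2B\le\beta_t\le3B$, and the square root in (11) is at most $\beta_t/2$. So with probability at least $3/4$, both $\overline f_t-r$ and $r-\underline f_t$ always lie between $\frac12\beta_t\sigma_t$ and $\frac32\beta_t\sigma_t$. Work on this event.

For $i\ge1$, let $N_t(i)=1+\#\{s<t:a_s=i\}/\lambda$, and let $N_t=\min_{i\ge1}N_t(i)$. As long as no earlier $a_s$ equals $0$,

$$\sigma_t^2(i)=\frac1{N_t(i)},\qquad\sigma_t^2(0)\le\frac1{mN_t}.$$

Comparing $a_t$ with a least-sampled action $i\ge1$ in (3) gives $\sigma_t^2(a_t)\ge1/(9N_t)$. For $m>9$, induction on $t$ now shows that $a_t\ne0$ and that $N_t(i)\le10N_t$ for all $i\ge1$.

Since $\sum_iN_t(i)=m+(t-1)/\lambda$, we obtain $N_t(i)\le20T/m$ and $mN_T\ge T/30$. Thus, for all $i\ge1$ and $t\le T$,

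$$\underline f_t(i)\le p-\frac1{\sqrt{20m}},\qquad\text{while}\qquad\underline f_T(0)\ge p-\frac1{10\sqrt m}-\frac{25}m.$$

For large $m$, rule (4) therefore returns action $0$, whose suboptimality is $1/(10\sqrt m)$. The expression inside the $O(\cdot)$ in (7) is only $O(1/m)$.

**Some lower bound on $\lambda$ is needed.** Take two actions with rewards $0.6$ and $0.4$, the identity kernel, and $B=1$. Draw each action's sequence of labels in advance. Consider the event that the worse action's first label is $1$ and every running average of the better action's labels is at most $0.9$. Its probability $c$ does not depend on $\lambda$. It is positive because a random walk with negative drift stays nonpositive with positive probability.

Fix $\delta<c$. Since $\Phi_t\le\log(1+t/\lambda)$, we have $\beta_3\sqrt\lambda\to0$ as $\lambda\to0$. For small enough $\lambda$, the first two rounds therefore try both actions. On the event above, the worse action's lower bound in round $3$ is at least $1/(1+\lambda)-\beta_3\sqrt\lambda>0.9$, while the better action's lower bound never exceeds $0.9$.

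Thus, with probability greater than $\delta$, the suboptimality is $0.2$ for every $T\ge3$. The right side of (7), however, tends to zero as $T\to\infty$.
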